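# What Expected Squared Convexity Measures: Sharp Limits of Single-Index Recovery under Covariate-Dependent Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian single-index models whose noise is restricted only through its conditional moments. In this setting, Das, Chatterjee and Batra (2026) obtained robust recovery from $\tilde O(d)$ samples for smooth links $f$ with positive *expected squared convexity* (ESC). The theory of the generative exponent suggests that this condition is an artifact of squaring the labels, and that a better label transform would remove it. We show that, above a constant noise level, no transform improves on the label and its square. The sample complexity of efficient recovery is then $\tilde\Theta(d^{\max\{1,k/2\}})$, where $k$ is the smaller of the information exponents of $f$ and $f^2$. The lower bound is for statistical query algorithms and uses no outliers.

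We also determine the exponent when the conditional variance may vary in an interval of length $\Delta$. For an odd or even link of information exponent at least three, near-linear recovery survives every noise level exactly when $\Delta<\sqrt{2\pi e}\,|\mathrm{ESC}(f)|$. Throughout the near-linear regime, our algorithm tolerates strong adversarial contamination and needs no smoothness of the link.

## 1 Introduction

A Gaussian single-index model (SIM) generates a response from covariates $X\sim\mathcal N(0,\mathbf I_d)$ by

$$Y=f(X^\top\beta^\star)+\zeta, \tag{1}$$

where the link $f$ is known and the unit vector $\beta^\star$ is to be recovered. Two integers describe the difficulty of this task. The *information exponent* $\mathrm{IE}(f)$ is the first positive degree in the Hermite expansion of $f$, and it governs methods that use $Y$ linearly. The *generative exponent* is the smallest information exponent obtainable by transforming $Y$, and it governs all statistical query (SQ) algorithms [7]. The second can be far smaller than the first. With independent noise it is at most two for every polynomial link.

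Das, Chatterjee and Batra [8] study (1) with heavy-tailed noise and adversarial outliers. They do not assume that $\zeta$ is independent of $X$, and fix only its conditional mean, variance and fourth moment. Their algorithm reaches a convex basin of the squared loss through the matrix $\mathbb E[Y^2XX^\top]$. This works when

$$\mathrm{ESC}(f):=\mathbb E[f'(Z)^2+f(Z)f''(Z)]=\tfrac12\,\mathbb E[f(Z)^2(Z^2-1)],\qquad Z\sim\mathcal N(0,1),$$

is positive. They propose other label transforms as a route to more links. In their noise model, however, the link does not determine the conditional mean of a general transform of $Y$. This leads to the following question.

**Question 1.** Is ESC a feature of one estimator, or does it measure an obstacle that every efficient algorithm faces?

**Our Contributions:** We show that ESC measures such an obstacle, and that its numerical value is a sharp threshold.

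**Theorem 1.1 (Informal).** *Let $k=\min\{\mathrm{IE}(f),\mathrm{IE}(f^2)\}$.*

1. *In the noise model of [8], $\tilde O(d^{\max\{1,k/2\}})$ uncorrupted samples and polynomial time suffice at every noise level. Above a constant noise level, efficient SQ algorithms need $\Omega(d^{k/2})$ samples.*
2. *If $k\le2$, recovery takes near-linear time and tolerates a constant fraction of outliers.*
3. *Let $f$ be odd or even with $\mathrm{IE}(f)\ge3$, and let the conditional variance range over $[\sigma^2,\sigma^2+\Delta]$. If $\Delta<\sqrt{2\pi e}\,|\mathrm{ESC}(f)|$, then $O(d)$ samples suffice for every $\sigma$. Otherwise, for large $\sigma$, efficient SQ algorithms need $\Omega(d^{3/2})$.*

### 1.1 Technical Overview

The noise cannot change the correlation of $Y$ with polynomials in $X^\top\beta^\star$. It can change that of $Y^2$ only through its variance. The main work is to show that nothing else is protected.

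**Contribution 1.** If $Y$ and $Y^2$ can be decorrelated from polynomials of degree at most $k$, then all functions of $Y$ can be decorrelated simultaneously (Theorem 3.2). The noise that does this meets the moment constraints exactly. Its density can be taken pointwise within a factor $1+o(1)$ of that of independent Student-$t$ noise, as $\sigma\to\infty$.

The noise may depend on all coordinates of $X$, so it can also plant false directions in any transformed moment. We therefore keep a constant-size list of candidates. We refine each one with a statistic linear in $Y$, which the noise cannot bias.

**Contribution 2.** We match the SQ lower bound at every noise level (Theorem 4.1). When the exponent is at most two, the algorithm has error $O(\epsilon^{3/4}\sqrt{\log(1/\epsilon)})$ under $\epsilon$-contamination. For fixed $\sigma>0$ and small $\epsilon$, this improves on the $O(\sigma\sqrt\epsilon)$ of [8].

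**Contribution 3.** In the noise model of [8], every polynomial link of degree at most $16$ admits near-linear recovery, while some link of degree $17$ is hard. The worst link of degree $D$ needs $d^{\Theta(D)}$ samples. Heavy tails are essential here: for tails $e^{-t^\alpha}$, the threshold is exactly $\alpha=2/D$ (Section 4.3).

#### 1.1.1 Related Work

Damian et al. [7] determine the sample exponent for a given joint law of $(X^\top\beta^\star,Y)$. We compute its worst case over the laws allowed by moment conditions, and give one algorithm for all of them.

Defilippis et al. [9] show that, under large independent Gaussian noise, the Hermite coefficients of the powers of $f$ control the constant in the threshold $n/d$. There all powers remain usable and the exponent of $d$ does not change. Oko et al. [18] construct polynomials whose first several powers have large information exponent.

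For a bounded link one can take two-valued labels with mean $f$, which makes all SQ algorithms correlational; see [14]. That device forces a particular non-constant variance and does not apply to unbounded links. For adversarial labels, Wang et al. [21] use $\tilde O(d^{\lceil \mathrm{IE}/2\rceil})$ samples. Diakonikolas et al. [10] prove bounds of the form $d^{O(m)}$ and $d^{\Omega(m)}$ under conditions on moments of degree $m$. Matching moments conditionally on the label goes back to [12], where outliers do the matching.

Our algorithm combines known ideas: filtering on the covariates alone [11], packing programs [4], unfolded Hermite tensors [6], and the Hermite gradient step of [13]. The error exponent $3/4$ is familiar from linear regression under fourth-moment assumptions [2].

### 1.2 Organization of the paper

Section 2 gives the model and tools. Section 3 computes the exponent, and Section 4 gives the algorithm and applications. Section 5 discusses what remains open. Full proofs are in the appendices.

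## 2 Preliminaries

**Notation.** Let $h_j$ be the orthonormal Hermite polynomials, and let $\mathcal P_k=\operatorname{span}(h_1,\dots,h_k)$. Norms $\|\cdot\|_q$ and orthogonality of functions refer to $Z\sim\mathcal N(0,1)$. Thus $\mathrm{IE}(g)$ is the least $j\ge1$ with $\mathbb E[gh_j]\neq0$, and it is $\infty$ for constant $g$. For a nonsmooth link, ESC means $\frac12\mathbb E[f^2(Z^2-1)]$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $[t]_T$ for $t$ clipped to $[-T,T]$. Unless stated otherwise, constants may depend on the link and the noise parameters, but not on $d$, $n$ or $\epsilon$. We take $d$ large and count real arithmetic operations.

**Problem Setup.**

**Definition 2.1 (The Model).** Fix a nonconstant link with $\|f\|_8<\infty$, and parameters $K\ge\sigma\ge0$ and $\Delta\ge0$. Samples are drawn independently from (1). The conditional law of $\zeta$ given $X$ is unknown and satisfies, almost surely,

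$$\mathbb E[\zeta\mid X]=0,\qquad \sigma^2\le\mathbb E[\zeta^2\mid X]\le\sigma^2+\Delta,\qquad \mathbb E[\zeta^4\mid X]\le K^4. \tag{2}$$

A sample is *$\epsilon$-contaminated* if an adversary has inspected it and replaced at most an $\epsilon$ fraction of its points.

The noise model of [8] is the case $\Delta=0$ with a constant conditional fourth moment. The error $\operatorname{dist}(\hat\beta,\beta^\star)$ is $\|\hat\beta-\beta^\star\|$, minimized over the sign of $\beta^\star$ only when $f$ is even.

**Definition 2.2 (Worst-Case Exponent).** A *channel* is a law of $(Z,\zeta)$ that satisfies (2) with $Z$ in place of $X$. Put $Y=f(Z)+\zeta$. The generative exponent of the channel is the least $j\ge1$ such that $\mathbb E[h_j(Z)\mid Y]$ is not almost surely zero. Let $\kappa=\kappa(f,\sigma,\Delta,K)\le \mathrm{IE}(f)$ be its maximum over all channels.

In any instance of the model, $(X^\top\beta^\star,\zeta)$ is a channel. Conversely, a channel defines an instance in each dimension, by drawing $\zeta$ given $X^\top\beta^\star$.

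**Definition 2.3 (Variance Thresholds).** Set

$$\Delta_k(f)=\max_{0\ne P\in\mathcal P_k}\frac{2\,\mathbb E[f^2P]}{\mathbb E|P|},\qquad k(f,\Delta)=\min\{k\ge1:\ \mathbb E[fh_k]\ne0\ \text{ or }\ \Delta_k(f)>\Delta\}.$$

In particular, $k(f,0)=\min\{\mathrm{IE}(f),\mathrm{IE}(f^2)\}$, and $k(f,\Delta)=\mathrm{IE}(f)$ for large $\Delta$.

### 2.1 Tools

The oracle $\mathrm{VSTAT}(n)$ returns the mean $\mu$ of a $[0,1]$-valued query to within $\sqrt{\mu(1-\mu)/n}+1/n$. The number of samples of an SQ algorithm means this parameter $n$.

**Lemma 2.1 ([7, Theorem 3.2]).** *Fix a channel of generative exponent $k$. An algorithm that makes polynomially many queries to $\mathrm{VSTAT}(n)$ and finds a unit vector with constant overlap with $\beta^\star$ requires $n=\Omega(d^{k/2})$.*

**Lemma 2.2 (Packing programs [1, 19]; see [4]).** *Let $A_i=C_iC_i^\top\in\mathbb R^{m\times m}$ for $i\le n$, where the $C_i$ have $N$ nonzero entries in total. With probability $0.9$, in time $\tilde O(n+m+N)\operatorname{poly}(1/\epsilon)$, one can find a feasible point of $\max\{\sum_ia_i: a\ge0,\ \sum_ia_iA_i\preceq \mathbf I\}$ with value at least $1-\epsilon$ times the optimum.*

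**Lemma 2.3 (Subspace iteration [16, Corollary 10.10]).** *Let $A\in\mathbb R^{d\times d}$ and $2\le r\le d/2$. From $O(r\log d)$ products of $A$ and $A^\top$ with vectors, and $\tilde O(dr^2)$ further operations, one can compute an orthonormal basis of a random subspace $V$ with $\dim V\le2r$ and $\mathbb E\|(\mathbf I-P_V)A\|\le2s_{r+1}(A)$. Here $P_V$ projects onto $V$, and $s_i$ is the $i$-th singular value.*

**Lemma 2.4 ([20, Theorem I]).** *Let $W=\sum_iW_i$ be a sum of independent centered $d_1\times d_2$ matrices. Put $v=\max\{\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|\}$. Then, for an absolute constant $C$,*

$$\mathbb E\|W\|\le C\log(d_1+d_2)\Big(\sqrt v+\big(\mathbb E\max_i\|W_i\|^2\big)^{1/2}\Big).$$

We also use Gaussian hypercontractivity: $\|R\|_q\le(q-1)^{m/2}\|R\|_2$ for $q\ge2$ and polynomials $R$ of degree $m$.

## 3 Existence of Noise that Defeats Every Label Transform

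**Theorem 3.1.** *We always have $\kappa\le k(f,\Delta)$. For each $\rho>1$ there is $\sigma_0=\sigma_0(f,\Delta,\rho)$ such that*

$$\kappa(f,\sigma,\Delta,K)=k(f,\Delta)\qquad\text{whenever }\sigma\ge\sigma_0\text{ and }K\ge\rho\sigma.$$

*In this range the maximum is attained by a channel with constant conditional fourth moment.*

The thresholds $\Delta_k$ enter through the following duality.

**Lemma 3.1.** *There is a measurable $v:\mathbb R\to[0,\Delta]$ with $f^2+v\perp\mathcal P_k$ if and only if $\Delta\ge\Delta_k(f)$.*

We build the noise by perturbing a fixed density. Let $p$ be a positive even density with variance one and finite fourth moment $m_4$. Put

$$p_\sigma(u)=\sigma^{-1}p(u/\sigma),\qquad \omega(t)=\sup_{|s|\le t}\ \sup_u\left|\frac{p(u-s)}{p(u)}-1\right|.$$

Call $p$ *admissible* if $\omega(t)\to0$ as $t\to0$, and $\mathbb E[\omega(|f(Z)|/\sigma_1)^{4/3}]<\infty$ for some $\sigma_1>0$. Student's density with five degrees of freedom, scaled to variance one, is admissible for every link in Definition 2.1.

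**Theorem 3.2.** *Suppose $f\perp\mathcal P_k$ and $f^2+v\perp\mathcal P_k$, where $v$ is bounded. Let $p$ be admissible. For all large $\sigma$, there is a conditional law of $\zeta$ given $Z$ with*

$$\mathbb E[\zeta\mid Z]=0,\qquad\mathbb E[\zeta^2\mid Z]=\sigma^2+v(Z),\qquad\mathbb E[\zeta^4\mid Z]=m_4\sigma^4,$$

*such that $\mathbb E[h_j(Z)\mid f(Z)+\zeta]=0$ for $1\le j\le k$. As $\sigma\to\infty$, its density is $(1+o(1))p_\sigma$, uniformly in $Z$ and $\zeta$.*

*Proof Sketch.* The conditional skewness of the noise is a free function of $Z$. We choose it to decorrelate both $Y^3$ and $Y^4$ from $\mathcal P_k$. The two requirements could conflict only if $f$ were a ratio of polynomials of degree at most $k$, which $f\perp\mathcal P_k$ excludes.

The remaining correlation between $h_j(Z)$ and $Y$ is then a signed density in $y$ whose moments of order zero through four vanish. Subtracting it disturbs no constraint. Admissibility makes it pointwise small compared with the noise density, so positivity is preserved. See Appendix A. ∎

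**Remark 3.1.** Some noise is necessary. The noise changes $\mathbb E[e^{itY}h_j(Z)]$ by at most $|t|K$, and independent noise cannot lower the generative exponent. So for small $K$, $\kappa$ equals the generative exponent of the noiseless link.

## 4 Recovery at the Optimal Exponent

**Theorem 4.1.** *Consider Definition 2.1.*

1. *Every SQ algorithm that makes polynomially many queries and achieves constant overlap on all instances needs $n=\Omega(d^{\kappa/2})$.*
2. *From $n\ge d^{\max\{1,\kappa/2\}}\log^Cd$ uncorrupted samples, a polynomial-time algorithm achieves $\operatorname{dist}(\hat\beta,\beta^\star)=O(\sqrt{d/n})$ with probability at least $4/5$.*
3. *Suppose $\kappa\le2$. There is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and an $\epsilon$-contaminated sample of size $n\ge Cd/\epsilon^2$, an algorithm running in time $\tilde O(nd)\operatorname{poly}(1/\epsilon)$ achieves, with probability at least $4/5$,*

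$$\operatorname{dist}(\hat\beta,\beta^\star)=O\big(\epsilon^{3/4}\sqrt{\log(1/\epsilon)}\big).$$

Both upper bounds use the following algorithm, whose ingredients are defined in the next two subsections. Fix $\ell\ge1$ with $c_\ell:=\mathbb E[fh_\ell]\ne0$, taking $\ell$ odd unless $f$ is even.

> **Algorithm 1 (List and Refine).**
> 1. For each pair $(\tau,j)$ in a witness, form an estimate $A$ of $M_{\tau,j}M_{\tau,j}^\top$.
> 2. Apply Lemma 2.3 to each $A$, and collect the basis vectors in a list.
> 3. For each $w$ in the list, form an estimate $\hat g(w)$ of $g(w)$.
> 4. Choose $w$ maximizing $\|\hat g(w)\|$, and output $\operatorname{sign}(c_\ell)\,\hat g(w)/\|\hat g(w)\|$.

### 4.1 Warm Start via a List of Spectral Candidates

A *$k$-witness* consists of a number $\lambda\in(0,1]$ and finitely many pairs $(\tau,j)$, with $\tau:\mathbb R\to[-1,1]$ and $1\le j\le k$. We require that every channel satisfy $|\mathbb E[\tau(Y)h_j(Z)]|\ge\lambda$ for some pair.

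**Lemma 4.1.** *A $\kappa$-witness exists.*

The witness does not depend on $d$ and is built into the algorithm.

Let $\mathbf h_j(x)$ be the symmetric Hermite tensor, so that $\langle\mathbf h_j(x),u^{\otimes j}\rangle=h_j(u^\top x)$ for unit $u$. Orthonormality gives

$$\mathbb E\langle T,\mathbf h_j(X)\rangle^2\le\|T\|_F^2\qquad\text{for every tensor }T. \tag{3}$$

Let $\Phi_j(x)$ be its $d\times d^{j-1}$ unfolding, and put $M_{\tau,j}=\mathbb E[\tau(Y)\Phi_j(X)]$. Set $\eta=\lambda^2/200$ and $r=\lceil1/\eta\rceil$.

**Lemma 4.2.** *Suppose $|\mathbb E[\tau(Y)h_j(X^\top\beta^\star)]|\ge\lambda$ and $\|A-MM^\top\|\le\eta$, where $M=M_{\tau,j}$. With probability $0.95$, Lemma 2.3 returns a basis vector $w$ with $|w^\top\beta^\star|\ge\eta/\sqrt{2r}$.*

*Proof.* By (3) and Cauchy–Schwarz, $\|M\|_F\le1$. Hence $\|A\|\le2$ and $s_{r+1}(A)\le2\eta$. By Markov's inequality, $\|(\mathbf I-P_V)A\|\le80\eta$ with probability $0.95$. Testing $M^\top\beta^\star$ against $(\beta^\star)^{\otimes(j-1)}$ gives $\|M^\top\beta^\star\|\ge\lambda$. Therefore

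$$199\eta\le\beta^{\star\top}A\beta^\star\le2\|P_V\beta^\star\|+80\eta.$$

So $\|P_V\beta^\star\|\ge\eta$, and the basis has at most $2r$ vectors. ∎

### 4.2 Refinement by One Hermite Step

For a unit vector $w$, define

$$g(w)=\mathbb E\big[Yh_{\ell-1}(w^\top X)\,X\big]-\mathbb E\big[Yh_{\ell-1}'(w^\top X)\big]\,w.$$

**Lemma 4.3.** *We have $g(w)=\sqrt\ell\,c_\ell\,(w^\top\beta^\star)^{\ell-1}\beta^\star$.*

*Proof.* Since $\mathbb E[\zeta\mid X]=0$, we may replace $Y$ by $f(X^\top\beta^\star)$. For polynomial $f$, Stein's identity gives $g(w)=\mathbb E[f'(X^\top\beta^\star)h_{\ell-1}(w^\top X)]\beta^\star$. Now use $h_m'=\sqrt m\,h_{m-1}$ and $\mathbb E[h_a(u^\top X)h_b(w^\top X)]=\delta_{ab}(u^\top w)^a$ for unit $u$. Both sides of the claim are continuous in $f\in L^2$, which gives the general case. ∎

Appendix B proves the two estimation lemmas we need.

**Lemma 4.4.** *Let $\hat M,\hat M'$ be the empirical versions of $M=M_{\tau,j}$ on two independent uncorrupted samples of size $n\ge d$. Then*

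$$\mathbb E\|\hat M\hat M'^\top-MM^\top\|\le\operatorname{polylog}(n)\big(\sqrt{d/n}+d^{j/2}/n\big).$$

**Lemma 4.5.** *Under the hypotheses of Theorem 4.1(3), one can compute sample weights in time $\tilde O(nd)\operatorname{poly}(1/\epsilon)$ with the following property. With probability $0.85$, weighted averages estimate every $M_{\tau,j}$ in the witness to operator norm $O(\epsilon\log(1/\epsilon))$. They also estimate $g(w)$ to error $O(\epsilon^{3/4}\sqrt{\log(1/\epsilon)})$, simultaneously for all unit $w$.*

**Proof of Theorem 4.1.** Part 1 is Lemma 2.1 applied to a channel attaining $\kappa$.

For part 2, split the sample into three parts. Use two to form $A=\hat M\hat M'^\top$. By Lemmas 4.1, 4.2 and 4.4, with probability $0.9$ the list contains a vector of constant overlap. Estimate each $g(w)$ by its empirical mean on the third part. Each summand has expected squared norm $O(d)$, and the list has constant size. So with probability $0.95$, all errors are at most $\delta=O(\sqrt{d/n})$.

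For part 3, use Lemma 4.5 and take $A=\hat M\hat M^\top$. A product of $A$ with a vector costs $O(nd)$. For small $\epsilon_0$, Lemma 4.2 applies, and all errors in step 3 are at most $\delta=O(\epsilon^{3/4}\sqrt{\log(1/\epsilon)})$.

In both cases, Lemma 4.3 shows that every $g(w)$ is a multiple of $\beta^\star$, and that some listed $w$ has $\|g(w)\|\ge c$ for a constant $c>0$. The selected vector then has $\|g(w)\|\ge c-2\delta$. Normalizing gives error at most $2\delta/(c-2\delta)$, up to sign. When $\ell$ is odd, $(w^\top\beta^\star)^{\ell-1}\ge0$, so the sign is also correct. ∎

### 4.3 Applications

Call $(f,\Delta)$ *easy* if $k(f,\Delta)\le2$, and *hard* otherwise. For an easy pair, Theorem 4.1(3) applies at every noise level. For a hard pair and large noise, efficient SQ algorithms need $\Omega(d^{3/2})$ samples even without outliers. Taking $\Delta=0$ characterizes near-linear robust recovery in the noise model of [8].

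**Corollary 4.1.** *The pair $(f,0)$ is easy if and only if at least one of the following is nonzero:*

$$\mathbb E[Zf(Z)],\qquad\mathbb E[(Z^2-1)f(Z)],\qquad\mathbb E[Zf(Z)^2],\qquad\mathrm{ESC}(f).$$

**Corollary 4.2.** *Suppose the first three of these numbers vanish. Then $(f,\Delta)$ is easy if and only if $\Delta<\sqrt{2\pi e}\,|\mathrm{ESC}(f)|$.*

*Proof.* Replacing $P\in\mathcal P_2$ by its even part preserves $\mathbb E[f^2P]$ and does not increase $\mathbb E|P|$. So $\Delta_2$ is attained at $P=\pm(z^2-1)$. Finally, $\mathbb E|Z^2-1|=4/\sqrt{2\pi e}$. ∎

For example, $\mathrm{ESC}(h_m)=m$. At large noise, the sample complexity of $h_3$ jumps from $O(d)$ to $\tilde\Theta(d^{3/2})$ when $\Delta$ reaches $3\sqrt{2\pi e}\approx12.4$. This threshold does not grow with $\sigma$, so an arbitrarily small *relative* variation of the variance can cause the jump.

The next two corollaries are proved in Appendix C.

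**Corollary 4.3.** *With independent noise, every nonconstant polynomial link has generative exponent at most two. In contrast, for $\Delta=0$:*

1. *Every nonconstant polynomial of degree at most $16$ is easy, and some polynomial of degree $17$ is hard.*
2. *For every $k$, some nonconstant polynomial of degree at most $Ck$ has $k(f,0)>k$, where $C$ is absolute. Hence the worst link of degree $D$ needs $d^{\Theta(D)}$ samples.*

Say that the noise has *tails of order $\alpha>0$* if $\Pr(|\zeta|>t\mid X)\le C_1e^{-t^\alpha/C_1}$ for a given constant $C_1$ and all $t\ge0$.

**Corollary 4.4.** *Let $f$ be a polynomial of degree $D\ge3$, and restrict the noise to have tails of order $\alpha$. If $\alpha>2/D$, the conclusion of Theorem 4.1(3) holds for all $\sigma,\Delta,K,C_1$. If $\alpha\le2/D$, the exponent $k(f,\Delta)$ is still attained for suitable $\sigma,K,C_1$.*

## 5 Discussion and Future Work

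Under moment conditions alone, large noise leaves only the label and its square usable. ESC measures how much heteroscedasticity the square withstands at degree two. Links such as GeLU and Swish have information exponent one, so they are easy for every $\Delta$.

**Intermediate Noise.** Theorem 4.1 identifies $\kappa$ as the exponent at every noise level, but we evaluate it only for small and for large noise. We have not located the transitions in between.

**Contamination at Higher Exponents.** Our algorithm for $\kappa\ge3$ assumes uncorrupted samples. Our constants, including $\epsilon_0$, are not optimized.

**Other Models of Computation.** The lower bounds are for SQ algorithms. Since they come from the generative exponent of a fixed channel, the low-degree bound of [7] applies to the same instances. We do not give a reduction from a standard hardness assumption.

## A Details and Omitted Proofs of Section 3

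### A.1 Proof of Lemma 3.1

Every $P\in\mathcal P_k$ has mean zero. If $v$ exists, then

$$\mathbb E[f^2P]=-\mathbb E[(v-\Delta/2)P]\le\tfrac\Delta2\,\mathbb E|P|,$$

so $\Delta_k\le\Delta$.

Conversely, the functional $P\mapsto-\mathbb E[f^2P]$ has norm $\Delta_k/2$ on $\mathcal P_k\subset L^1$. By Hahn–Banach, it is represented by a function $v_0$ with $|v_0|\le\Delta_k/2$. Take $v=v_0+\Delta/2$. ∎

### A.2 Linear independence

**Lemma A.1.** *If $f\in L^2$ is nonconstant and $f\perp\mathcal P_k$, then $h_1,\dots,h_k,fh_1,\dots,fh_k$ are linearly independent.*

*Proof.* A dependence gives $fQ=P$ almost everywhere, with $P,Q\in\mathcal P_k$ and $Q\ne0$. Write $f-\mathbb Ef=N/R$ in lowest terms, so that $\deg N\le k$. Since $f\in L^2$, the polynomial $R$ has no real root, and hence has constant sign.

The function $f-\mathbb Ef$ is orthogonal to every polynomial of degree at most $k$, including $N$. Thus $\mathbb E[N^2/R]=0$. This forces $N=0$, so $f$ is constant, a contradiction. ∎

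### A.3 Proof of Theorem 3.2

In this proof, asymptotic notation refers to $\sigma\to\infty$ with $f,v,k,p$ fixed.

**Dual functions.** Let $I=\{z:|z|\le L,\ |f(z)|\le L\}$. By Lemma A.1 and dominated convergence, the Gram matrix of the $2k$ functions $h_j\mathbf 1_I$ and $fh_j\mathbf 1_I$ is invertible for large $L$. Fix such an $L$. Inverting the Gram matrix gives bounded functions $\psi_i,\chi_i$, supported on $I$, with

$$\mathbb E[\psi_ih_j]=\mathbb E[\chi_ifh_j]=\delta_{ij},\qquad\mathbb E[\psi_ifh_j]=\mathbb E[\chi_ih_j]=0\qquad(1\le i,j\le k).$$

In the same way, there are bounded functions $b_2,b_3$, supported on $[-1,1]$, with $\int u^ib_l(u)p(u)\,du=\delta_{il}$ for $0\le i\le4$.

**Decorrelating four powers.** Define

$$s=-\sum_{j=1}^k\mathbb E\big[(f^3+3f(\sigma^2+v))h_j\big]\psi_j-\frac14\sum_{j=1}^k\mathbb E\big[(f^4+6f^2(\sigma^2+v))h_j\big]\chi_j.$$

The expectations are finite because $\|f\|_8<\infty$, and $\sup|s|=O(\sigma^2)$. Put

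$$p^z(u)=p(u)\big(1+\sigma^{-2}v(z)b_2(u)+\sigma^{-3}s(z)b_3(u)\big),\qquad q_0(y\mid z)=\frac1\sigma\,p^z\!\Big(\frac{y-f(z)}\sigma\Big).$$

Uniformly, $p^z=(1+O(1/\sigma))p$. So for large $\sigma$, $q_0$ is a conditional density for $Y$. Under it, the first four conditional moments of $\zeta=Y-f(z)$ are $0$, $\sigma^2+v$, $s$ and $m_4\sigma^4$. Those of $Y$ are therefore

$$f,\qquad f^2+v+\sigma^2,\qquad f^3+3f(\sigma^2+v)+s,\qquad f^4+6f^2(\sigma^2+v)+4fs+m_4\sigma^4.$$

The first two are orthogonal to $\mathcal P_k$ by hypothesis, and the last two by the choice of $s$.

Set $e_j(y)=\mathbb E[h_j(Z)q_0(y\mid Z)]$. By Fubini's theorem,

$$\int y^ie_j(y)\,dy=0\qquad(0\le i\le4,\ 1\le j\le k). \tag{4}$$

**The remaining correlation is pointwise small.** For large $\sigma$ and all $y,z$,

$$\left|\frac{q_0(y\mid z)}{p_\sigma(y)}-1\right|\le2\,\omega(|f(z)|/\sigma)+O(1/\sigma). \tag{5}$$

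Since $\mathbb Eh_j=0$, it follows that

$$\sup_y\frac{|e_j(y)|}{p_\sigma(y)}\le2\,\mathbb E\big[|h_j|\,\omega(|f|/\sigma)\big]+O(1/\sigma)=o(1). \tag{6}$$

The last step is dominated convergence. The dominating function $|h_j|\,\omega(|f|/\sigma_1)$ is integrable by Hölder's inequality.

**Removing it.** Define

$$q(y\mid z)=q_0(y\mid z)-\sum_{j=1}^k\psi_j(z)e_j(y).$$

For $z\notin I$ we have $q=q_0$. For $z\in I$ and large $\sigma$, (5) gives $q_0(y\mid z)\ge p_\sigma(y)/2$. Hence (6) yields $q=(1+o(1))q_0$ uniformly. In particular $q>0$, and the noise density is $(1+o(1))p_\sigma$.

By (4), $q(\cdot\mid z)$ has the same mass and the same first four moments as $q_0(\cdot\mid z)$. Finally, for every $y$ and $1\le j\le k$,

$$\mathbb E[h_j(Z)q(y\mid Z)]=e_j(y)-e_j(y)=0.$$

This says that $\mathbb E[h_j(Z)\mid Y]=0$. ∎

### A.4 Proof of Theorem 3.1

Suppose a channel has generative exponent greater than $k$. Then $Y$ and $Y^2$ are uncorrelated with $\mathcal P_k$. Thus $f\perp\mathcal P_k$ and $f^2+v\perp\mathcal P_k$, where $v=\mathbb E[\zeta^2\mid Z]-\sigma^2\in[0,\Delta]$. Lemma 3.1 gives $k<k(f,\Delta)$. This proves $\kappa\le k(f,\Delta)$.

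For the converse, let $S$ have density proportional to $(1+u^2/3)^{-3}$. This is Student's law with five degrees of freedom and variance one. From $\sqrt{1+x^2}\le(1+|x-x'|)\sqrt{1+x'^2}$ we get $\omega(t)\le(1+t)^6-1$ for this density.

Let $p$ be the density of $aS+\sqrt{1-a^2}\,\xi$, where $0<a\le1$ and $\xi$ is an independent uniform sign. It is a mixture of translates of the density of $aS$, so $\omega(t)\le(1+t/a)^6-1$. Since $\|f\|_8<\infty$, it is admissible. Its fourth moment tends to $1$ as $a\to0$, so we can arrange $m_4\le\rho^4$.

Now apply Lemma 3.1 and Theorem 3.2 with $k=k(f,\Delta)-1$. If this number is zero, independent noise suffices. ∎

## B Omitted Proofs of Section 4

### B.1 Proof of Lemma 4.1

The set of channels is tight, because $\mathbb E\zeta^4\le K^4$. To see that it is weakly closed, test (2) against bounded continuous functions $\varphi(Z)\ge0$. The first two conditions pass to limits by uniform integrability, and the third by lower semicontinuity. So the set is weakly compact.

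Let $\tau(y)$ be $\cos(ty)$ or $\sin(ty)$. The functional $\mathbb E[\tau(f(Z)+\zeta)h_j(Z)]$ is continuous on this set. Indeed, $\tau$ is bounded and Lipschitz and the law of $Z$ is fixed. Replacing $f$ and $h_j$ by bounded continuous $L^2$-approximations therefore changes the functional by a uniformly small amount.

By uniqueness of Fourier transforms, each channel makes one of these functionals nonzero for some $j\le\kappa$. By compactness, finitely many of them suffice, and the maximum of their absolute values has a positive minimum $\lambda$. ∎

### B.2 Proof of Lemma 4.4

Fix a matrix $B$ with $d^{j-1}$ rows and at most $d^j$ columns, and let $S=\tau(Y)\Phi_j(X)B$. For unit vectors $u,u'$, applying (3) to each coordinate gives

$$\mathbb E\|S^\top u\|^2\le\|B\|_F^2,\qquad\mathbb E\|Su'\|^2\le d\|B\|^2.$$

Also $\|S\|^2\le\|\Phi_j(X)B\|_F^2$. The right side is a sum of squares of polynomials of degree $j$, with mean at most $d\|B\|_F^2$. By hypercontractivity with $q$ of order $\log n$, the expected maximum of $n$ copies is $O(\log^jn)\,d\|B\|_F^2$.

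Centering does not increase the two second moments, and it changes the bound on the maximum by a constant factor. Since $n\ge d$, Lemma 2.4 gives

$$\mathbb E\|(\hat M-M)B\|\le\Lambda\,\frac{\|B\|_F+\sqrt d\,\|B\|}{\sqrt n},\qquad\Lambda=\operatorname{polylog}(n). \tag{7}$$

Taking $B=\mathbf I$ shows that $\mathbb E\|\hat M'\|\le1+\Lambda(d^{(j-1)/2}+\sqrt d)/\sqrt n$. Now write

$$\hat M\hat M'^\top-MM^\top=(\hat M-M)\hat M'^\top+M(\hat M'-M)^\top.$$

For the first term, condition on $\hat M'$ and use (7) with $\|\hat M'\|_F\le\sqrt d\,\|\hat M'\|$. Its expected norm is at most $2\Lambda\sqrt{d/n}\;\mathbb E\|\hat M'\|$. For the second term, (7) with $B=M^\top$ gives $2\Lambda\sqrt{d/n}$. ∎

### B.3 Proof of Lemma 4.5

Write $\bar x=(1,x)$, and let $\mathbb E_n$ average over the sample before contamination. For a unit vector $u\in\mathbb R^{d+1}$, put $U=u^\top\bar x$. Choose $L=C\sqrt{\log(1/\epsilon)}\ge1$ so that $\mathbb E(U^2-L^2)_+\le\epsilon^2$ for all $u$. Let $\mathcal F$ consist of the functions $[yR(w^\top x)]_1$, with $w\in\mathbb R^d$ and $R$ a polynomial of degree at most $\ell$.

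**The clean sample.** For $n\ge Cd/\epsilon^2$, the following hold together with probability $0.95$.

- **(a)** $\|(\mathbb E_n-\mathbb E)[\tau(y)\bar x\bar x^\top]\|\le\epsilon$ for $\tau=1$ and for each $\tau$ in the witness.
- **(b)** All sets $\{U>t\}$ and $\{\varphi\cdot[U]_L>t\}$ with $\varphi\in\mathcal F$ have empirical frequency within $\epsilon$ of their probability.

Statement (a) is Bernstein's inequality on a $1/4$-net, since $\tau U^2$ is subexponential. The sets in (b) are Boolean combinations of $O(1)$ polynomial inequalities of degree $O(1)$ in $O(d)$ parameters. They have VC dimension $O(d)$ [15], so (b) is the VC inequality [5].

Integrating (b) over thresholds gives $\mathbb E_n\min(U^2,L^2)\ge1-\epsilon-2\epsilon L^2$. By (a), $\mathbb E_nU^2\le1+\epsilon$. Hence

$$\mathbb E_n(U^2-L^2)_+\le4\epsilon L^2. \tag{8}$$

In particular, $|U-[U]_L|$ has mean at most $4\epsilon L$ under both $\mathbb E_n$ and $\mathbb E$. Integrating (b) once more gives

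$$\sup_{\varphi\in\mathcal F}\|(\mathbb E_n-\mathbb E)[\varphi\bar x]\|=O(\epsilon L). \tag{9}$$

**The weights.** On the contaminated sample, maximize $\sum_ia_i$ subject to

$$0\le a_i\le1,\qquad\frac1n\sum_ia_i\bar x_i\bar x_i^\top\preceq(1+\epsilon)\mathbf I.$$

With the constraints $a_i\le1$ placed in a diagonal block, this is a packing program whose factors have $O(nd)$ nonzero entries. By (a), the indicator of the uncorrupted points is feasible. So with probability $0.9$, Lemma 2.2 gives feasible weights with $\sum_ia_i\ge(1-2\epsilon)n$.

Let $\hat{\mathbb E}$ put mass $a_i/n$ on the $i$-th observed point. As measures,

$$\hat{\mathbb E}=\mathbb E_n-\nu_-+\nu_+.$$

Here $\nu_-\le\mathbb E_n$ is the clean mass that was removed or downweighted, and $\nu_+$ is the mass on corrupted points. Both are nonnegative and have total mass at most $3\epsilon$.

By (8), $\nu_-(U^2)\le7\epsilon L^2$. Feasibility and (a) then give $\nu_+(U^2)\le9\epsilon L^2$. By Cauchy–Schwarz, $\nu_\pm(|U|)=O(\epsilon L)$. Thus, for every function $\varphi$ with $|\varphi|\le1$,

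$$\|(\hat{\mathbb E}-\mathbb E_n)[\varphi\bar x\bar x^\top]\|=O(\epsilon L^2),\qquad\|(\hat{\mathbb E}-\mathbb E_n)[\varphi\bar x]\|=O(\epsilon L). \tag{10}$$

**The estimates.** We have $\Phi_1(x)=x$ and $\Phi_2(x)=(xx^\top-\mathbf I)/\sqrt2$. So (a) and (10) prove the claim for $\hat M=\hat{\mathbb E}[\tau\Phi_j]$.

For $g(w)$, it suffices to estimate $\mathbb E[S\bar x]$ for $S=yh_{\ell-1}(w^\top x)$ and for $S=yh'_{\ell-1}(w^\top x)$. In both cases $\mathbb ES^4=O(1)$ uniformly in $w$, by (2) and $\|f\|_8<\infty$. Use $\hat{\mathbb E}\big[[S]_T\bar x\big]$ with $T=\epsilon^{-1/4}$.

Since $[S]_T/T\in\mathcal F$, (9) and (10) bound the estimation error by $O(T\epsilon L)$, uniformly in $w$. The bias from clipping, in direction $u$, is at most

$$L\,\mathbb E\big[|S|\mathbf 1_{|S|>T}\big]+\mathbb E\big[|S|(|U|-L)_+\big]=O(LT^{-3}+\epsilon).$$

Both errors are $O(\epsilon^{3/4}L)$. ∎

## C Polynomial Links

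### C.1 Proof of Corollary 4.3

**Independent noise.** This follows the known argument for noiseless polynomials [3, 17]. If $\mathbb E[h_2\mid Y]=0$, then $\mathbb E[h_2e^{itf}]\,\mathbb Ee^{it\zeta}=0$ for all $t$. The first factor then vanishes near $t=0$, so $\mathbb E[h_2f^m]=0$ for all $m$. But $f$ is unbounded, so for large even $m$,

$$\mathbb E[(Z^2-1)f^m]\ge3\,\mathbb E\big[f^m\mathbf 1_{|Z|\ge2}\big]-\max_{|z|\le1}|f(z)|^m>0.$$

**Part 1.** The corresponding threshold for even links, degree $20$, is due to [9].

We may assume $\mathrm{IE}(f)\ge3$. The constant term of $f$ then does not affect ESC. For $f=\sum_{m\ge3}c_mh_m$, the Hermite recurrence gives

$$2\,\mathrm{ESC}(f)=\sum_{m\ge3}2m\,c_m^2+2\sum_{m\ge5}\sqrt{m(m-1)}\,c_mc_{m-2}.$$

This quadratic form splits into an odd and an even tridiagonal block. Their leading principal minors satisfy $D_m=2mD_{m-2}-m(m-1)D_{m-4}$ for $m\ge5$, with $D_1=D_2=1$.

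| $m$ | $D_m$ | $m$ | $D_m$ |
|---|---|---|---|
| 3 | 6 | 4 | 8 |
| 5 | 40 | 6 | 66 |
| 7 | 308 | 8 | 608 |
| 9 | 2664 | 10 | 6220 |
| 11 | 24728 | 12 | 69024 |
| 13 | 227344 | 14 | 800632 |
| 15 | 1627440 | 16 | 9054464 |
| 17 | −6504608 | | |

So the form is positive definite through degree $16$. At degree $17$ the odd block is indefinite. Hence some nonzero $f\in\operatorname{span}(h_3,h_5,\dots,h_{17})$ has $\mathrm{ESC}(f)=0$, and its degree must be $17$. Its square is even, so all four numbers in Corollary 4.1 vanish.

**Part 2.** Constants in this part are absolute. Since $\mathbb E[h_je^{i\theta Z}]=(i\theta)^je^{-\theta^2/2}/\sqrt{j!}$, a polynomial $R$ with Hermite degrees in a set $J$ satisfies

$$|\mathbb E[Re^{i\theta Z}]|\le\|R\|_2\,\Pr\big(\mathrm{Poi}(\theta^2)\in J\big)^{1/2}. \tag{11}$$

Let $\theta^2=ak$ and $D=bk$, for integer constants $a,b$ chosen below. For $Q$ in the ball $\mathcal B=\{Q\in\mathcal P_k:\|Q\|_2\le3^{-k}\}$, put

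$$G_Q(z)=(1+Q(z))\sin(\theta z).$$

Let $f_Q$ be the projection of $G_Q$ onto the Hermite degrees in $(k,D]$.

Hypercontractivity gives $\|1+Q\|_8\le2$ and $\|h_j\|_4\le3^{j/2}$. The polynomial $(1+Q)h_j$ has Hermite degrees within $k$ of $j$. By (11),

$$\|G_Q-f_Q\|_4\le2\sum_{j\notin(k,D]}3^j\,\Pr\big(|\mathrm{Poi}(ak)-j|\le k\big)^{1/2}. \tag{12}$$

Likewise, for $P\in\mathcal P_k$ with $\|P\|_2=1$,

$$\big|\mathbb E[P(1+Q)^2\cos(2\theta Z)]\big|\le4\cdot3^{k/2}\,\Pr\big(\mathrm{Poi}(4ak)\le3k\big)^{1/2}. \tag{13}$$

Chernoff's bound gives $\Pr(\mathrm{Poi}(\mu)\le t)\le e^{t-\mu/2}$ and $\Pr(\mathrm{Poi}(\mu)\ge t)\le e^{54\mu-4t}$. Choose first $a$ and then $b$ large. Then (12) and (13) are both at most $100^{-k}$ for all $k\ge1$.

Let $\Pi$ be the projection onto $\mathcal P_k$. We have $G_Q^2=\frac12(1+Q)^2(1-\cos2\theta z)$ and $\|f_Q^2-G_Q^2\|_2\le5\cdot100^{-k}$. Hence

$$\|\Pi(f_Q^2)-Q\|_2\le\tfrac12\|Q^2\|_2+6\cdot100^{-k}\le\tfrac12\,3^{-k}+6\cdot100^{-k}\le3^{-k}.$$

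So $Q\mapsto Q-\Pi(f_Q^2)$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $f_Q^2\perp\mathcal P_k$.

By construction $f_Q\perp\mathcal P_k$ and $\mathbb Ef_Q=0$. Also $f_Q\ne0$, because $\|G_Q\|_2\ge\|\sin\theta Z\|_2-\frac13\ge\frac13$. Thus $k(f_Q,0)>k$. In the other direction, $k(f,0)\le\deg f$ for every nonconstant polynomial. ∎

### C.2 Proof of Corollary 4.4

Suppose $\alpha>2/D$, and let $\tau(y)=\mathbf 1_{|y|>t}$. For large $t$, the event $\{|Z|\ge2,\ |f(Z)|>2t\}$ has probability at least $e^{-Ct^{2/D}}$. Given any such $Z$, we have $|Y|>t$ with probability at least $1/2$. On $\{|Z|\le1\}$, the event $|Y|>t$ requires $|\zeta|>t/2$. So every allowed channel satisfies

$$\mathbb E[\tau(Y)(Z^2-1)]\ge\tfrac32e^{-Ct^{2/D}}-C_1e^{-(t/2)^\alpha/C_1}.$$

The right side is positive for a large fixed $t$. This gives a $2$-witness for the restricted class, and the proof of Theorem 4.1(3) uses $\kappa$ only through such a witness.

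Suppose $\alpha\le2/D$, so that $\alpha<1$. Take $p(u)\propto e^{-|u/c|^\alpha}$, with $c$ chosen to give variance one. Subadditivity of $|u|^\alpha$ gives $\omega(t)\le e^{(t/c)^\alpha}-1$. Since $|f(z)|^\alpha\le C(1+z^2)$, this density is admissible.

Lemma 3.1 and Theorem 3.2 now give a channel of generative exponent $k(f,\Delta)$, with $K=m_4^{1/4}\sigma$. Its noise density is at most $2p_\sigma$, so it has tails of order $\alpha$. ∎
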